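# RECOVERING ORDER TYPES FROM INTERSECTION LATTICES OF SHALLOW RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a fixed batch, the Zariski closure of the outputs of a shallow rectified linear unit (ReLU) network is a finite union of linear *branches*. The order type of the inputs is known to fix the generic intersection lattice of these branches. We study the inverse problem: does the lattice, stripped of coordinates and activation labels, remember the order type? For $n$ inputs in affine general position in $\mathbb R^d$, $d\ge2$, we prove that the dimension-labeled lattice at width $m$ does so whenever $n\ge300m(d+1)^3$. Every isomorphism of such lattices comes from a relabeling of the samples, including at exceptional configurations. The linear dependence on width is optimal. For one neuron we locate the threshold up to an additive constant: reconstruction holds for $n\ge2d+3$ and fails for $d+3\le n\le2d-3$. The main step recognizes individual neurons inside the lattice of a wide network. It follows that the generic lattice is a complete invariant of order types, while its characteristic polynomial is not, and that the set of targets a network can fit determines its inputs up to an affine map.

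## 1 INTRODUCTION

A ReLU network with fewer parameters than samples fits only special targets, and which targets it fits depends on where the inputs lie. Anonymous (2026) encodes this dependence in a finite object. Each activation cell contributes a linear branch of outputs, and the maximal branches generate an intersection lattice. Theorem 8 of that paper shows that, outside a discriminant, the lattice depends only on the width and the order type of the inputs. Its Theorem 13 finds by exact computation that the 16 order types of six planar points give 16 different generic lattices at width one. We ask whether this separation reflects a general principle: *can the order type be read back from the abstract lattice, in every dimension and at every width?*

Width works against such a reconstruction. A branch is a sum of contributions from several neurons, and the sum can forget its summands. Indeed, the ghost walls of Anonymous (2026) change the activation label without changing the branch. When $n\le m(d+1)+1$, some branch is all of $\mathbb R^n$ and the lattice has a single element. Even for a large batch, an abstract lattice does not say which of its elements come from one neuron, or which incidences involve the same sample.

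We recover both pieces of information, and obtain three results.

1. At width one, the lattice determines the order type for $n\ge2d+3$ (Theorem 2), but not for $d+3\le n\le2d-3$ (Proposition 3). The threshold is thus about twice the output dimension $d+2$.
2. For $n\ge300m(d+1)^3$, every isomorphism of width-$m$ lattices preserves the full one-neuron branches (Theorem 5), and is induced by an isomorphism of order types (Theorem 6). Only affine general position is assumed.
3. In this range, generic lattices correspond bijectively to order types. For fixed $d,m$, their number is superexponential in $n$, although they have only polynomially many characteristic polynomials (Corollary 7).

**Implications.** Each width-$m$ lattice in this range contains the width-one lattice in an intrinsic way. If the positions of the branches in output space are also known, they determine the inputs up to an affine map (Corollary 8).

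## 2 BACKGROUND

### 2.1 Branches, lattices, and order types

Throughout, $d\ge2$, $D=d+1$, and $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ is in affine general position. We regard vectors of $\mathbb R^n$ as functions on the samples and multiply them pointwise. For $S\subseteq[n]$, let $\mathbf 1_S$ be its indicator and $\mathbb R^S$ the space of vectors supported on it. Put $\mathbf 1=\mathbf 1_{[n]}$.

Let $L=L^X\subseteq\mathbb R^n$ be the $D$-dimensional space of affine functions evaluated on $X$. Any $D$ coordinates are independent on $L$. Hence

$$\text{a subspace of }L\text{ of dimension }j\ge1\text{ has at most }D-j\text{ common zeros.}\tag{1}$$

A *mask* is a set $S$ such that some $g\in L$ is positive on $S$ and negative on $S^c$. The family $\mathcal A(X)$ of masks is closed under complements and contains $\varnothing$ and $[n]$. Moving $g$ along a generic segment joins any two masks $S,T$ by exactly $|S\triangle T|$ single-sample flips through masks. By Cover (1965),

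$$r:=|\mathcal A(X)|=2\binom{n-1}{\le d},\qquad\text{where }\binom{N}{\le d}=\sum_{j=0}^d\binom Nj .$$

For a tuple $a=(S_1,\dots,S_k)$ of masks, define

$$L_S=\mathbf 1_SL,\qquad V_a=\mathbb R\mathbf 1+L_{S_1}+\dots+L_{S_k}.$$

We call $V_a$ a *branch of width $k$*, and call it *full* if $\dim V_a=kD+1$. The one-neuron branch $V_S$ consists of the functions that are affine on $S$ and constant on $S^c$. The union $\mathcal V_m(X)$ of the width-$m$ branches is the Zariski closure of the outputs of $\beta_0+\sum_{j\le m}\alpha_j\operatorname{ReLU}(w_j^\top x+b_j)$ on $X$ (Anonymous, 2026, Proposition 1).

The lattice $\Lambda_m(X)$ consists of $\mathbb R^n$ and all intersections of inclusion-maximal width-$m$ branches. Its elements are called *flats*. An *isomorphism* of lattices is an isomorphism of the inclusion orders that preserves dimensions. It therefore preserves intersections.

Two batches have the same *order type* if, after relabeling, the orientations of their $D$-subsets agree up to one global sign. Equivalently, some permutation carries $\mathcal A(X)$ onto $\mathcal A(Y)$, since masks and orientations each determine the oriented matroid (Björner et al., 1999).

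Call a batch *generic* if its coordinates are algebraically independent over $\mathbb Q$. Intersection dimensions are computed from ranks of matrices whose entries are integer polynomials in these coordinates, and they determine all inclusions (Anonymous, 2026, Lemma 11 and Eq. (18)). This gives the following form of generic constancy.

**Lemma 1 (Generic transfer).** *Let $X,Y$ be generic, and fix a family of tuples of masks common to both. The intersections of the corresponding branches have the same dimensions and inclusions for $X$ and for $Y$.*

### 2.2 Related work

**Output varieties.** Alexandr & Montúfar (2025) study the equations satisfied by ReLU outputs at a fixed activation pattern. Finkel et al. (2026) ask when the associated pattern variety of a bias-free network determines its set of activation patterns, and show that linear equivalence of the varieties does not suffice. The lattice of all branches on a batch is due to Anonymous (2026).

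**Combinatorial reconstruction.** The flip graph on all masks determines the oriented matroid up to reorientation (Björner et al., 1990). The last step of our width-one proof is an instance of this theorem. Passing from $m$ neurons to one resembles recovering a graph from its token graph (Fabila-Monroy et al., 2012; Luo, 2026). In our setting, however, different tuples can give the same branch, and nonmaximal branches are discarded.

**Polynomials on chambers.** Varchenko & Gelfand (1987) filter the functions on the chambers of an arrangement by polynomial degree. Sweeping a simple arrangement orders its chambers so that $d$ signs distinguish each from its predecessors (Rubinstein & Rubinstein, 2012; see also Doliwa et al., 2014). Lemma 11 is a version of this known fact. We combine it with the standard triangular criterion for linear independence.

**Relation to prior work.** To our knowledge, the only earlier separation result for these lattices is the generic case $(n,d,m)=(6,2,1)$ of Anonymous (2026). Theorem 2 covers every larger planar batch, and Theorem 6 covers every width and every $d\ge2$. Neither uses that computation.

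## 3 RECONSTRUCTION AT WIDTH ONE

At width one, the maximal branches come from the masks with $D\le|S|\le n-1$. Codimension-one intersections detect the flips between these masks. They also create extra adjacencies among the smallest and the largest of them, and they omit all masks of size below $D$. With enough samples, both defects can be repaired inside the lattice.

**Theorem 2 (One-neuron reconstruction).** *Let $n\ge2d+3$, and let $\Phi:\Lambda_1(X)\to\Lambda_1(Y)$ be an isomorphism. There is a unique permutation $\pi$ of $[n]$ such that $\pi\mathcal A(X)=\mathcal A(Y)$ and $\Phi(V_S^X)=V_{\pi S}^Y$ for every full branch $V_S^X$. Moreover, $\Phi(L^X)=L^Y$.*

The lattice is already nontrivial at $n=d+3$. Below roughly $2d$ samples, however, a separable bipartition can have two sides that are both too small to be seen.

**Proposition 3 (Invisible changes of order type).** *If $d+3\le n\le2d-3$, there are generic batches with different order types and isomorphic width-one lattices.*

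Appendix A proves both statements.

## 4 RECONSTRUCTION AT ARBITRARY WIDTH

### 4.1 Free masks

**A branch that forgets its masks.** Order the samples by a generic linear functional, and take the initial segments of sizes $D,2D,\dots,kD$ as masks. An affine function takes arbitrary values on a block of $D$ samples. The resulting full branch is therefore

$$\mathbb R\mathbf 1+\mathbb R^C,\qquad |C|=kD,\tag{2}$$

where $C$ is the largest segment. It does not depend on the first $k-1$ masks.

We isolate the masks that cannot be lost in this way. For a subspace $U\subseteq\mathbb R^n$, put

$$\kappa_U(S)=\dim\{g\in L:\mathbf 1_Sg\in U\},$$

so that $\dim(U+L_S)=\dim U+D-\kappa_U(S)$. Call a mask $S$ *free over $U$* if

- **(F1)** $\mathbf 1_S\,gh\notin U$ for all nonzero $g,h\in L$, and
- **(F2)** every mask $T$ with $L_T\subseteq U+L_S$ satisfies $T\in\{S,S^c\}$ or $L_T\subseteq U$.

Taking $h=\mathbf 1$ in (F1) gives $\kappa_U(S)=0$.

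**Proposition 4 (Most masks are free).** *Let $n\ge300mD^3$ and $\varepsilon=1/21$. For every subspace $U$ with $\dim(U+L)\le2mD$:*

1. *at most $\varepsilon r$ masks fail to be free over $U$; and*
2. *for every integer $t\ge1$, at most $\varepsilon^tr$ masks have $\kappa_U(S)>t$.*

The subspace $U$ need not be a branch. This lets us apply the proposition to the image of a branch under an unknown isomorphism. The proof is in Appendix B.

### 4.2 Recognizing individual neurons

**Theorem 5 (Neurons are intrinsic).** *Let $n\ge300mD^3$. Then $\Lambda_1(X)\subseteq\Lambda_m(X)$, and every isomorphism $\Lambda_m(X)\to\Lambda_m(Y)$ restricts to an isomorphism $\Lambda_1(X)\to\Lambda_1(Y)$.*

The proof holds $m-1$ neurons fixed in the branch (2) and varies the last one. Modulo the image of the fixed branch, many one-neuron branches must go to one-neuron branches. We then surround an arbitrary neuron with $m-1$ of these and use (F2) to isolate it. Combining this with Theorem 2 gives the main result.

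**Theorem 6 (Order-type reconstruction).** *Let $d\ge2$, $m\ge1$, and $n\ge300m(d+1)^3$. Let $X,Y\in(\mathbb R^d)^n$ be in affine general position. For every isomorphism $\Phi:\Lambda_m(X)\to\Lambda_m(Y)$, there is a unique permutation $\pi$ with $\pi\mathcal A(X)=\mathcal A(Y)$ and*

$$\Phi(V_a^X)=V_{\pi a}^Y\quad\text{for every full branch }V_a^X\text{ of width at most }m.$$

*The permutation $\pi$ determines $\Phi$. In particular, $X$ and $Y$ have the same order type.*

For $n\le m(d+1)+1$, every batch in general position has $\Lambda_m(X)=\{\mathbb R^n\}$ (Anonymous, 2026, Proposition 10). In each fixed dimension, the reconstruction threshold is therefore $\Theta(m)$. Appendix C proves both theorems.

### 4.3 Complete invariants and input recovery

**Corollary 7 (Classification of generic lattices).** *Let $n\ge300mD^3$. For generic $X,Y$, the isomorphisms $\Lambda_m(X)\to\Lambda_m(Y)$ correspond bijectively to the permutations carrying $\mathcal A(X)$ onto $\mathcal A(Y)$. For fixed $d,m$ and $n\to\infty$, there are at least $n^{(d^2-1-o(1))n}$ nonisomorphic generic lattices, but only $n^{O(1)}$ characteristic polynomials*

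$$\sum_{W\in\Lambda_m(X)}\mu(W,\mathbb R^n)\,\xi^{\dim W}.$$

Anonymous (2026) found that both the lattices and their characteristic polynomials separate the six-point order types. For large batches the first separation persists and the second fails.

**Corollary 8 (Outputs determine inputs).** *Let $n\ge300mD^3$. If $\mathcal V_m(X)=\mathcal V_m(Y)$, then an invertible affine map sends each point of $X$ to the point of $Y$ with the same index. This applies whenever width-$m$ networks fit exactly the same targets on both batches.*

The proofs are in Appendix C.3.

## 5 CONCLUSION

Once the batch size exceeds a dimension-dependent multiple of the width, the intersection lattice identifies its one-neuron branches, and through them the order type. Three points remain open. At general width, our sufficient sample size exceeds the output dimension by a factor of order $d^2$. At width one, we do not decide the five sizes $2d-2\le n\le2d+2$. Finally, our proofs use the dimension labels, and we do not know whether these can be dropped.

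## A THE WIDTH-ONE LATTICE

### A.1 Adjacent branches and partners

Assume $n\ge2d+3=2D+1$. Call a mask *visible* if $D\le|S|\le n-1$, *bottom* if $|S|=D$, and *top* if $|S|=n-1$. The visible masks are exactly those with $V_S$ full.

If $|S|\le D$, then $V_S=\mathbb R\mathbf 1+\mathbb R^S$, which lies in the branch of a bottom mask containing $S$. The top masks are the complements of the hull vertices $i$, of which there are at least three. Their branches $L+\mathbb Re_i$ contain $V_{[n]}=L$. Thus the maximal branches are the full ones.

**Lemma 9 (Codimension-one intersections).** *Distinct visible masks satisfy $\dim(V_S\cap V_T)\le D$. Equality holds exactly in these cases:*

- *(i) $|S\triangle T|=1$;*
- *(ii) both are bottom masks and $|S\cap T|=d$;*
- *(iii) both are top masks, in which case $V_S\cap V_T=L$.*

*Proof.* Put $P=S\cap T$, $Q=S\setminus T$, and $R=T\setminus S$.

Suppose $S\cup T\ne[n]$. After subtracting its value outside $S\cup T$, a common vector has the form $\mathbf 1_Sg=\mathbf 1_Th$. This says that $g|_Q=0$, $h|_R=0$, and $g|_P=h|_P$. Either of $g,h$ determines the vector.

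- If $|P|\ge D$, then $g=h$, and the dimension is $1+\max\{0,D-|Q|-|R|\}$. This gives (i).
- If $|P|\le d$, then $Q,R\neq\varnothing$, and the dimension is at most $1+\max\{0,D-\max(|Q|,|R|)\}\le D$. Equality forces $|Q|=|R|=1$ and hence (ii). In that case the intersection is $\mathbb R\mathbf 1+\mathbb R^P$, of dimension $D$.

Suppose $S\cup T=[n]$. Then $Q=T^c$ and $R=S^c$ are nonempty, and a common vector is constant on each.

- If $|P|\ge D$, the vector is affine on the whole batch. The intersection then lies in $L$, with equality exactly in case (iii).
- If $|P|\le d$, then $|Q|+|R|\ge5$, so we may assume $|Q|\ge3$. The vector is specified by its value on $R$ and an affine function constant on $Q$. Since $d\ge2$, the dimension is at most $1+(D-2)$. ∎

Call two maximal branches *partners* if their intersection has dimension two and lies in no third maximal branch.

**Lemma 10 (Bottom and top differ).** *Every bottom branch has a partner. No top branch has one.*

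*Proof.* For a bottom mask $S$, the mask $S^c$ is visible and $V_S\cap V_{S^c}=\operatorname{span}\{\mathbf 1,\mathbf 1_S\}$. If $\mathbf 1_S\in V_T$, then constancy on $T^c$ shows that $T$ contains $S$ or $S^c$. An affine function constant on $D$ samples is constant, so $T$ equals $S$ or $S^c$. Thus $V_{S^c}$ is a partner of $V_S$.

Now let $S=[n]\setminus\{i\}$, and suppose $V_S\cap V_T=\operatorname{span}\{\mathbf 1,y\}$ has dimension two. Write $y=g+te_i$ with $g\in L$. We find three maximal branches containing $y$.

If $t=0$, use the top branches.

If $g$ is constant, use $V_S$ and two bottom masks containing $i$, constructed as follows. Take $h_0,h_1\in L$ vanishing at $i$, with $h_0<0$ elsewhere and with distinct ratios $h_1/h_0$ on the other samples. This is possible because $x_i$ is a hull vertex and no three inputs are collinear. For suitable $\lambda$ and small $\delta>0$, the functions $\pm h_1+\lambda h_0+\delta\mathbf 1$ select $i$ together with the $d$ smallest, or the $d$ largest, ratios.

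Finally, let $t\ne0$ and let $g$ be nonconstant. As $g$ is constant on $T^c\setminus\{i\}$, that set has at most $d$ elements. Hence $|T\setminus\{i\}|\ge D$. Since $y$ is affine on $T$ and $t\neq0$, we get $i\notin T$, so $T\subset S$. By Lemma 9, $|S\setminus T|\ge2$. Some mask lies strictly between $T$ and $S$, and its branch contains $y$. ∎

### A.2 Recovering the samples

*Proof of Theorem 2.* By Lemma 9, distinct visible masks have distinct branches. Thus $\Phi$ induces a bijection $\sigma$ on visible masks.

**The affine flat.** Suppose a flat of dimension $D$ lies in three maximal branches. It is then the intersection of any two of them. Two of the three masks have sizes of equal parity, so they fall under (ii) or (iii). The flat therefore lies in a bottom branch or equals $L$. Only top branches contain $L$, since affine functions separate samples. By Lemma 10, $L$ is the unique $D$-dimensional flat that lies in at least three maximal branches and in no branch having a partner. Hence $\Phi(L^X)=L^Y$, and $\sigma$ preserves top masks.

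**Sizes and flips.** Join two visible masks when their branches meet in dimension $D$. An edge changes size by at most one, and every non-top mask has a neighbor that is one larger. The distance from $S$ to the set of top masks is therefore $n-1-|S|$. So $\sigma$ preserves sizes. It also preserves flips, which are the edges between different sizes.

**Complements.** Let $S$ be bottom and $T$ visible, with $S\cup T\ne[n]$. Then $V_S\cap V_T=\mathbb R\mathbf 1+\{\mathbf 1_Th:h\in L,\ h|_{T\setminus S}=0\}$, and so

$$V_S\cap V_T\ne\mathbb R\mathbf 1\iff|T\setminus S|\le d.\tag{3}$$

Consider the following property of a mask $T$ of size $n-D$: we have $V_S\cap V_T\ne\mathbb R\mathbf 1$, but $V_S\cap V_{T'}=\mathbb R\mathbf 1$ for some mask $T'\subset T$ of size $n-D-1$. The mask $S^c$ has this property, by (3) applied to $T'$ and the bound $n-D-1\ge D$. No other $T$ does, since (3) then applies to both $T$ and $T'$. Consequently $\sigma(S)=\sigma(S^c)^c$ for bottom masks.

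**The full flip graph.** Set $\sigma([n])=[n]$, and set $\sigma(S)=\sigma(S^c)^c$ for $|S|<D$. Every flip joins two masks of size at least $D$, or two of size at most $D$. Hence $\sigma$ is a size-preserving isomorphism of the flip graphs on $\mathcal A(X)$ and $\mathcal A(Y)$.

Distance in these graphs is $|S\triangle T|$. For a flip from $S$ to $S\cup\{i\}$, the masks closer to the larger endpoint are exactly those containing $i$. Every sample occurs in a flip, so $\sigma$ sends $\{T:i\in T\}$ onto $\{T:\pi(i)\in T\}$ for some sample $\pi(i)$. Masks separate samples, so $\pi$ is a permutation and $\sigma(S)=\pi S$. Visible masks already separate samples, because every nontrivial bipartition has a side of size at least $D$. This gives uniqueness. ∎

### A.3 An invisible mutation

*Proof of Proposition 3.* Let $z$ be the last coordinate of $\mathbb R^d$. Choose a degenerate batch $X_0$ whose only affinely dependent $D$-subset is a set $B$ in $\{z=0\}$. Let $\lambda$ be the affine dependence on $B$, with positive and negative supports $B^+$ and $B^-$. Let $G^+$ and $G^-$ be the samples with $z>0$ and $z<0$. We may arrange that

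$$|B^+|-|B^-|\in\{1,2\},\qquad |G^+|-|G^-|\in\{1,2\}.$$

Obtain $X_\tau$ by moving one sample $b\in B^+$ to height $\tau$. For small $\tau\ne0$ this batch is in general position. We claim that

$$\mathcal A(X_\tau)=\mathcal A(X_0)\sqcup\{M_\tau,M_\tau^c\},\qquad M_\tau=B^+\cup G^{\operatorname{sgn}\tau}.$$

Masks of $X_0$ persist for small $\tau$. Let $S\notin\mathcal A(X_0)$ be a mask for arbitrarily small $\tau$ of one sign. Normalized separating affine functions $g_\tau$ have a nonzero subsequential limit $g$, which weakly separates $S$ in $X_0$. The trace of $S$ on the zeros of $g$ is not strictly separable in $X_0$, since otherwise a perturbation of $g$ would realize $S$. These zeros are therefore $B$, and $g=cz$ with $c\ne0$. After complementing $S$ if necessary, $S\cap B=B^+$. On $X_\tau$ we have

$$0<\sum_{i\in B}\lambda_ig_\tau(x_i)=\lambda_b\,\tau\,\partial_zg_\tau .$$

Thus $c\tau>0$ and $S=M_\tau$. Conversely, $B$ is affinely independent in $X_\tau$, so some mask has trace $B^+$ on it, while no mask of $X_0$ does. This proves the claim.

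Among the four masks $B^\pm\cup G^\pm$, the mask $B^+\cup G^+$ is strictly the largest. The batches $X_\tau$ and $X_{-\tau}$ have different numbers of masks of that size, and hence different order types. That size is at most $(n+4)/2<D$, so they have the same masks of size at least $D$. These masks supply all maximal branches. Perturb both batches to generic ones and apply Lemma 1. ∎

## B FREE MASKS

### B.1 Keys for masks

Let $\mathcal A^+$ be the set of masks containing sample $n$, and put $\rho=|\mathcal A^+|=\binom{n-1}{\le d}$. These masks index the chambers cut out in the $d$-dimensional affine space $\mathcal H=\{g\in L:g_n=1\}$ by the hyperplanes $g_i=0$, $i<n$.

**Lemma 11 (Keys).** *There are a total order on $\mathcal A^+$ and an injection $S\mapsto J(S)\subseteq[n-1]$ with $|J(S)|\le d$ such that:*

1. *$J(S)$ is the zero set of a point $u_S$ in the closed chamber of $S$; and*
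2. *every $T$ preceding $S$ differs from $S$ somewhere on $J(S)$.*

*Proof.* Fix $p\in\mathcal H$. Let $u_S$ be the point of the closed chamber nearest to $p$, and let $J(S)$ be its zero set. By (1), $|J(S)|\le d$. Order the masks by nondecreasing $\|u_S-p\|$.

By convexity, $u_S$ remains the unique nearest point if we keep only the inequalities indexed by $J(S)$. An earlier $T$ agreeing with $S$ on $J(S)$ would thus have $u_T=u_S$. It would then agree with $S$ off $J(S)$ as well, which is impossible.

The point $u_S$ is the projection of $p$ onto $\{g\in\mathcal H:g|_{J(S)}=0\}$. Hence $J(S)$ determines $u_S$ and $S\setminus J(S)$. Expand $u_S-p$ in the independent normals indexed by $J(S)$. For $p$ outside finitely many hyperplanes, all coefficients are nonzero. By the Karush–Kuhn–Tucker conditions, their signs determine $S\cap J(S)$. This proves injectivity. ∎

We also use the following relations, valid for $1\le j\le d$:

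$$\binom{n-1}{d-1}=\frac d{n-d}\binom{n-1}{d},\qquad\binom{n-1}{\le j-1}\le\frac d{n-d}\binom{n-1}{\le j}.\tag{4}$$

### B.2 Proof of Proposition 4

Enlarging $U$ to $U^+$ cannot decrease $\kappa$. A mask free over $U^+$ is also free over $U$, since $U^+\cap(U+L_S)=U$ for such a mask. We may therefore assume $L\subseteq U$. Put $k=\dim U$, so that $3\le D\le k\le2mD$. Both $U+L_S$ and $\kappa_U(S)$ are now unchanged by complementing $S$. Note also that $n-d\ge299mD^3$.

**Two ways to fail.** Let $W=\operatorname{span}\{ug:u\in U,\ g\in L\}$. It has dimension at most $kD$, and contains $U$ and all products of two elements of $L$. Say that $S$ has

- *type I* if $\mathbf 1_Sq\in W$ for some $q\in W$ with at most $2d$ zeros;
- *type II* if $\kappa_U(S)=0$ and $U+L_S=U+L_T$ for some mask $T\notin\{S,S^c\}$.

A mask violating (F1) has type I. Suppose $S$ satisfies (F1), and $T$ witnesses a failure of (F2). If $\kappa_U(T)=0$, comparing dimensions shows that $S$ has type II. Otherwise choose a nonzero $h\in L$ with $\mathbf 1_Th\in U$, and choose $f\in L$ with $\mathbf 1_Tf\notin U$. Then $\mathbf 1_Tf-\mathbf 1_Sg\in U$ for some nonzero $g\in L$, and

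$$\mathbf 1_S\,gh=f\,(\mathbf 1_Th)-h\,(\mathbf 1_Tf-\mathbf 1_Sg)\in W.$$

So $S$ has type I. Both types are invariant under complements, and it suffices to count them in $\mathcal A^+$.

**Counting type I.** Fix $I\subseteq[n-1]$ of size $d-1$, and orient the line $\{g\in\mathcal H:g|_I=0\}$. The other $n-d$ hyperplanes cross this line at distinct points. List their indices in order as $i_1,\dots,i_{n-d}$. Define a linear map $\psi:W\times W\to\mathbb R^{n-d}$ by

$$\psi(q,w)_j=\begin{cases}w_{i_j}&\text{if coordinate }i_j\text{ increases along the line},\\ q_{i_j}-w_{i_j}&\text{if it decreases}.\end{cases}$$

Let $S$ have type I with witness $q$, and suppose $J(S)=I\cup\{i_t\}$. By Lemma 11(1), $\psi(q,\mathbf 1_Sq)_j$ equals $q_{i_j}$ for $j<t$ and vanishes for $j>t$. Let $e$ be the last nonzero position of this vector, with $e=0$ for the zero vector. Since $q$ has at most $2d$ zeros, $e\le t\le e+2d+1$.

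Nonzero vectors with distinct last positions are independent, so $e$ takes at most $2kD+1$ values. Hence $t$ takes at most $2D(2kD+1)$ values. Keys determine masks, and each key of size $d$ arises from $d$ choices of $I$. Including all smaller keys and using (4), the number of type I masks in $\mathcal A^+$ is at most

$$\binom{n-1}{\le d-1}+\frac{2D(2kD+1)}d\binom{n-1}{d-1}\le\frac{4kD^2+3D}{n-d}\,\rho.\tag{5}$$

**Counting type II.** Group the type II masks of $\mathcal A^+$ by the space $U+L_S$. Each class has at least two members. For each member, $g\mapsto\mathbf 1_Sg+U$ is an isomorphism from $L$ onto the common quotient $(U+L_S)/U$. Choose a vector in this quotient outside finitely many hyperplanes, so that none of its preimages $g_S$ has a zero coordinate. Put $z_S=(g_S,\mathbf 1_Sg_S)\in L\oplus\mathbb R^n$.

The homogeneous degree-$d$ polynomial

$$P_S(g,y)=g_n^{\,d-|J(S)|}\prod_{i\in J(S)\cap S}y_i\prod_{i\in J(S)\setminus S}(g_i-y_i)$$

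is nonzero at $z_S$. By Lemma 11(2), it vanishes at $z_T$ for every earlier $T$. The symmetric powers $z_S^d\in\operatorname{Sym}^d(L\oplus\mathbb R^n)$ are therefore linearly independent.

The map $(g,y)\mapsto y+U$ has kernel $K=L\oplus U$, of dimension at most $2k$. The induced map on $d$-th symmetric powers has kernel $K\cdot\operatorname{Sym}^{d-1}(L\oplus\mathbb R^n)$, of dimension at most $2k\binom{n+2d-1}{d-1}$. A class of size $c$ supplies $c-1\ge c/2$ differences $z_S^d-z_T^d$ in this kernel, and these are jointly independent over all classes. The number of type II masks in $\mathcal A^+$ is thus at most

$$4k\binom{n+2d-1}{d-1}\le4k\,e^{2d^2/(n-d)}\binom{n-1}{d-1}\le\frac{8kd}{n-d}\,\rho.\tag{6}$$

Since $3D\le kD^2$ and $8d\le2D^2$, the sum of (5) and (6) is at most

$$\frac{7kD^2}{n-d}\,\rho\le\frac{14}{299}\,\rho<\varepsilon\rho.$$

This proves part 1.

**Counting large kernels.** We may assume $t\le d$, since $\kappa_U\le D$. For each $S\in\mathcal A^+$ with $\kappa_U(S)>t$, use (1) to choose $g_S\in L$ with $\mathbf 1_Sg_S\in U$ and at most $d-t$ zeros. Split $J(S)=J_0\sqcup J_1$ so that $|J_0|\le d-t$, $|J_1|\le t$, and $g_S$ has no zero on $J_1$. On $\mathbb R^n\times L\times U$, consider

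$$Q_S(s,g,y)=\prod_{i\in J_0\cap S}s_i\prod_{i\in J_0\setminus S}(1-s_i)\prod_{i\in J_1\cap S}y_i\prod_{i\in J_1\setminus S}(g_i-y_i).$$

At $(\mathbf 1_T,g_T,\mathbf 1_Tg_T)$, this polynomial is nonzero for $T=S$ and zero for earlier $T$. The $Q_S$ are therefore independent. Each is multilinear of degree at most $d-t$ in $s_1,\dots,s_{n-1}$, and has degree at most $t$ on $L\times U$. Their number is at most

$$\binom{n-1}{\le d-t}(k+D+1)^t\le\Big(\frac{3kd}{n-d}\Big)^t\rho\le\varepsilon^t\rho.$$

This proves part 2. ∎

## C PROOFS FOR ARBITRARY WIDTH

Assume $n\ge300mD^3$ throughout.

### C.1 Sums and intersections of full branches

**Lemma 12 (Full branches are flats).** *Every full branch of width at most $m$ belongs to $\Lambda_m(X)$. If $F$, $G$, and $F+G$ are flats, then every isomorphism satisfies $\Phi(F+G)=\Phi(F)+\Phi(G)$.*

*Proof.* Full branches of width $m$ are maximal. Let $U$ be full of width $k<m$. By Proposition 4, choose $S$ free over $U$ and then $T$ free over $U+L_S$. The branches $U+L_S$ and $U+L_T$ are full of width $k+1$ and meet in $U$. Downward induction proves the first claim.

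For the second, $\Phi(F+G)$ contains $\Phi(F)+\Phi(G)$. Both have dimension $\dim F+\dim G-\dim(F\cap G)$. ∎

For $m\geq2$, fix the full branch $U=\mathbb R\mathbf 1+\mathbb R^C$ of width $m-1$ from (2), and fix a sample $i_0\notin C$. Let $\mathcal S$ be the set of masks of $X$ that omit $i_0$ and are free over $U$. By Proposition 4,

$$|\mathcal S|\ge(\tfrac12-\varepsilon)r.$$

**Lemma 13 (Few branches share a large subspace).** *If $N$ distinct masks $S\in\mathcal S$ have branches $U+L_S$ whose intersection has dimension $\dim U+j$, with $j\ge1$, then $N\le2^{D-j}$.*

*Proof.* Fix one of the masks $S$. The intersection is $U+\mathbf 1_SG$ for a $j$-dimensional subspace $G\subseteq L$. Let $T$ be another of the masks, and let $0\ne g\in G$. Outside $C$ we have $\mathbf 1_Sg=c\mathbf 1+\mathbf 1_Th$ for some $c\in\mathbb R$ and $h\in L$. Evaluation at $i_0$ gives $c=0$.

Any $2d$ samples lie in the zero set of a product of two nonzero affine functions. Thus (F1) gives $|S\setminus C|\ge2d+1$, and $\mathbf 1_Sg$ is nonzero on at least $D$ samples outside $C$. These samples lie in $T$, and $g=h$ on them. Hence $g=h$, and $g$ vanishes on $(S\triangle T)\setminus C$.

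So $(S\triangle T)\setminus C$ consists of common zeros of $G$. By (1), there are at most $2^{D-j}$ possibilities for $T\setminus C$. This trace determines $U+L_T$. By (F2) and the condition $i_0\notin T$, it determines $T$. ∎

### C.2 Isolating a neuron

*Proof of Theorem 5.* The case $m=1$ is trivial, so let $m\ge2$. Lemma 12 gives $\Lambda_1(X)\subseteq\Lambda_m(X)$. Let $\Phi:\Lambda_m(X)\to\Lambda_m(Y)$ be an isomorphism, and put $U'=\Phi(U)$. Like every flat, $U'$ contains $\mathbf 1$.

**Step 1: many neurons correspond modulo $U'$.** For $S\in\mathcal S$, the flat $\Phi(U+L_S)$ has dimension $mD+1$. It is therefore a full width-$m$ branch of $Y$. From a tuple defining it, choose a mask $T(S)$ with $L^Y_{T(S)}\not\subseteq U'$.

Fix a mask $T$ that is chosen at least once. All the branches $\Phi(U+L_S)$ with $T(S)=T$ contain $U'+L_T^Y$, which has dimension $\dim U+D-\kappa_{U'}(T)>\dim U$. Since $\Phi$ preserves intersections and dimensions, Lemma 13 gives

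$$\#\{S\in\mathcal S:T(S)=T\}\le2^{\kappa_{U'}(T)}.\tag{7}$$

Apply Proposition 4 to $Y$ and $U'$. The number of $S$ for which $T(S)$ is not free over $U'$ is at most

$$2\varepsilon r+\sum_{t\ge1}2^{t+1}\varepsilon^tr\le7\varepsilon r.$$

The first term covers the nonfree masks with $\kappa_{U'}\le1$, and the sum covers those with $\kappa_{U'}=t+1$.

Let $\mathcal S'$ consist of the remaining masks of $\mathcal S$. Then

$$|\mathcal S'|\ge(\tfrac12-8\varepsilon)r>2\varepsilon r,$$

and $S\mapsto T(S)$ is injective on $\mathcal S'$ by (7). Lemma 12 and a comparison of dimensions give

$$U'+\Phi(V_S)=\Phi(U+L_S)=U'+L^Y_{T(S)}\qquad(S\in\mathcal S').\tag{8}$$

**Step 2: every neuron corresponds exactly.** Let $V_{S_0}$ be any full one-neuron branch of $X$. Put $F=\Phi(V_{S_0})$ and $H_0=U'+F$. For $j=1,\dots,m-1$, choose $S_j\in\mathcal S'$ such that

- $S_j$ is free over $V_{S_0}+\dots+V_{S_{j-1}}$ in $X$, and
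- $T_j=T(S_j)$ is free over $H_{j-1}$ in $Y$,

and put $H_j=H_{j-1}+L^Y_{T_j}$. After adding the affine functions, each of the two subspaces has dimension at most $(2m-1)D$. By Proposition 4 and injectivity, each requirement excludes at most $\varepsilon r$ members of $\mathcal S'$. A choice therefore exists at every stage.

The sum $V=V_{S_0}+\dots+V_{S_{m-1}}$ and its initial partial sums are full branches. Lemma 12 gives $\Phi(V)=\sum_j\Phi(V_{S_j})$, and (8) then gives $H_0+\Phi(V)=H_{m-1}$. Since $\dim H_{m-1}=\dim H_0+(m-1)D$, we obtain

$$\dim\big(H_0\cap\Phi(V)\big)=(mD+1)-(m-1)D=D+1.$$

This intersection contains $F$, so it equals $F$.

By its dimension, $\Phi(V)$ is a full branch $V^Y_{(R_1,\dots,R_m)}$. Fullness makes $\mathbf 1,\mathbf 1_{R_1},\dots,\mathbf 1_{R_m}$ independent, so no two of these $m$ masks are equal or complementary. One of them, say $R$, therefore lies in none of the $m-1$ pairs $\{T_j,T_j^c\}$.

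We have $L_R^Y\subseteq H_{m-1}$. Applying (F2) to $T_{m-1},\dots,T_1$ in turn gives $L_R^Y\subseteq H_0$. Hence

$$V_R^Y\subseteq H_0\cap\Phi(V)=F.$$

Fullness also gives $\dim V_R^Y=D+1$, so $F=V_R^Y$.

Thus $\Phi$ sends full one-neuron branches to full one-neuron branches. The same argument applies to $\Phi^{-1}$. These branches generate the width-one lattices under intersection, which proves the theorem. ∎

### C.3 The main theorem and its corollaries

*Proof of Theorem 6.* Theorems 5 and 2 give a unique $\pi$ with the required property on full one-neuron branches. The summands and partial sums of a full branch are full, so Lemma 12 extends the property to all widths up to $m$.

In a maximal branch, each summand $V_S$ can be replaced by a full one-neuron branch containing it. By maximality, this leaves the sum unchanged. Every maximal branch is therefore a lattice join of full one-neuron branches, and every flat is a meet of maximal branches. So $\pi$ determines $\Phi$. ∎

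*Proof of Corollary 7.* Theorem 6 maps isomorphisms injectively to permutations. Lemma 1, applied after relabeling, shows that every permutation carrying $\mathcal A(X)$ onto $\mathcal A(Y)$ arises.

For fixed $d$, there are $n^{(d^2+o(1))n}$ labeled order types in general position (Goodman & Pollack, 1986; Alon, 1986). Each has a generic realization. Dividing by $2\,n!$ gives the lower bound.

Every proper flat is an intersection of at most $mD+1$ maximal branches, because each branch that is needed lowers the dimension. There are at most $r^m=n^{O(1)}$ branches, and hence $n^{O(1)}$ flats. Chains have at most $mD+2$ elements, so there are $n^{O(1)}$ chains. Each Möbius value is an alternating count of chains. The characteristic polynomial thus has the form $\xi^n+\sum_{j\le mD+1}c_j\xi^j$, with integers $|c_j|\le n^{O(1)}$. Only $n^{O(1)}$ such polynomials exist. ∎

*Proof of Corollary 8.* A real subspace contained in a finite union of subspaces lies in one of them. The two unions therefore have the same maximal branches, and the identity is an isomorphism $\Lambda_m(X)\to\Lambda_m(Y)$. Theorems 5 and 2 give $L^X=L^Y$. Each coordinate of $Y$ is thus an affine function of $X$. The resulting affine map is invertible because $Y$ affinely spans $\mathbb R^d$. Finally, equal sets of fitted targets have equal Zariski closures. ∎
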